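# Minimax estimation and honest inference for subgroup effects on latent partitions

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** When subgroups are learned from a trial, the effects reported for them inherit the errors of the learned partition. We determine this cost in a distribution-free regression model whose coefficients are constant on the blocks of unknown partitions. Suppose that a coefficient takes $M$ values on blocks of bounded perimeter in dimension $r\ge2$, and that the first $\ell$ conditional moments of the error are constant. The minimax rate for these values is exactly $n^{-k/\{2+(k-1)r\}}$, where $k=\lceil M/\ell\rceil$. For $r\ge3$, the oracle rate is therefore attainable if and only if $M\le\ell$, and refitting within estimated subgroups on held-out data is never rate optimal. When several coefficients have linked partitions, $M$ is replaced by the least degree of polynomial equations that determine the target. For errors with constant variance, we construct a confidence set that is asymptotically valid uniformly over measurable partitions with arbitrary boundaries. Its diameter adapts to the minimax rate without a logarithmic loss. Without the variance assumption, no uniformly valid set can shrink.

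**KEY WORDS:** Adaptive confidence set; Matching; Minimax rate; Subgroup identification.

## 1. Introduction

Subgroup analysis of a clinical trial asks who responds to a treatment and by how much. Chen et al. (manuscript) proposed a model in which every regression coefficient has its own unknown partition of the covariate space, with no parametric form for the boundaries or the errors. In the panitumumab trial they found three subgroups, with harmful, negligible and beneficial effects. Their $p$-values treat the estimated subgroups as known, and they leave open how to account for subgroup detection. A more basic question is how accurately the effects can be learned at all.

Three lines of work bear on this question. The first restricts the subgroups. Root-$n$ inference is available in parametric mixtures (Shen and He, 2015), in change-plane models (Li et al., 2021; Kang et al., 2022), and when the boundary is one smooth curve (Lee and Wang, 2021). The second uses fusion penalties. Ma and Huang (2017) and Chen et al. give conditions under which the oracle estimator is a local minimizer. Madrid Padilla et al. (2020) and Hu et al. (2022) estimate a whole function of bounded variation with squared error $n^{-1/r}$, up to logarithms. The third changes the target, to the best of several given subgroups (Guo and He, 2021) or to subgroups defined by a working projection (Ohnishi and Li, 2026).

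These results do not give the attainable accuracy for general boundaries. The existence of a good local minimizer does not tell us how to select it. Moreover, Luo et al. (2025) show in a latent class model that refitting needs a misclassification rate of $o_p(n^{-1/2})$, which nonparametric partitions in several dimensions do not allow.

In this paper we find the exact minimax rate for the subgroup effects. The idea is that every patient's effect is a root of the same polynomial $\prod_m(x-\theta_m)$, whether or not the patient is correctly classified. We estimate the value of this polynomial from small sets of close neighbours, and use the estimated partition only as an instrument. Misclassification then causes no bias.

Several ingredients are borrowed. Recovering components from vanishing polynomials goes back to Prony; see Lindsay (1989), Vidal et al. (2005) and, for denoised moments, Wu and Yang (2020). Vandermeulen and Scott (2019) identify mixtures from grouped observations, and Zhu et al. (2021) form such groups from nearest neighbours. Close pairs and many-bump priors appear in the theory of quadratic functionals (Robins et al., 2009; Shen et al., 2020), whose exponent agrees with ours when $k=2$. Moment-matching priors are used by Lepski et al. (1999). Our confidence set inverts tests as in Anderson and Rubin (1949), and treats nuisance parameters as in Berger and Boos (1994).

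The contributions are as follows. (a) We obtain matching upper and lower bounds for every dimension, number of subgroups and number of constant error moments. (b) We extend them to linearly linked subgroup structures, which shows what it costs to give each covariate its own partition. (c) We account for subgroup detection with a confidence set whose validity needs no boundary assumption and whose size is optimal in order. (d) We prove that such a set does not exist if only the error mean is restricted.

Section 2 describes the model and Section 3 the procedures. Section 4 states the theory, and Section 5 discusses its scope. All proofs are in the Supplementary Materials below.

## 2. Data and Model

We observe $2n$ independent copies of $(Y,X,Z,U)$, where
$$Y=X^T\beta+Z^T\alpha(U)+\epsilon. \tag{1}$$
Here $Z\in\mathbb R^p$ contains the treatments, and $U\in[0,1]^r$ may share variables with $X$. We study one coefficient at a time, say $\tau=\alpha_1$, and assume
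$$\tau(u)=\sum_{m=1}^M\theta_mI(u\in\mathcal U_m),\qquad\theta_1<\dots<\theta_M. \tag{2}$$
The number $M$, the effects $\theta=(\theta_1,\dots,\theta_M)$ and the measurable partition $\{\mathcal U_m\}$ are unknown. Write $J(u)=m$ for $u\in\mathcal U_m$. Fix an integer $\ell\ge1$ and a constant $B\ge2$ large enough for (C2) to be satisfiable.

**(C1)** $Z$ is independent of $(X,U)$ and has a known law. Its support $\mathcal Z$ is bounded and contains $0$. No nonzero homogeneous polynomial of degree $\ell$ vanishes on $\mathcal Z$.

**(C2)** $U$ has a density between $1/B$ and $B$. Also $\|X\|\le B$, $\|\beta\|\le B$ and $E(XX^T)\succeq I/B$.

**(C3)** $E(\epsilon^j\mid X,Z,U)=\mu_j$ for $j\le\ell$, where $\mu_1=0$ and $\mu_2,\dots,\mu_\ell$ are unknown constants. Also $E(\epsilon^{4\ell}\mid X,Z,U)\le B$.

**(C4)** $|\alpha_g|\le B$ for all $g$, $\theta_{m+1}-\theta_m\ge1/B$, and $\mathrm{vol}(\mathcal U_m)\ge1/B$.

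**(C5)** For every $v\in\mathbb R^r$, $\mathrm{vol}\{u:u,u+v\in[0,1]^r,\ J(u)\ne J(u+v)\}\le L\|v\|^s$, where $0<s\le1$.

Condition (C1) holds for a randomized binary treatment with any $\ell$, and for a full factorial design with $\ell\le2$. In (C3), $\ell=1$ allows arbitrary heteroscedasticity. The case $\ell=2$ is the mean-zero, constant-variance model of Chen et al., with the moments read conditionally on the covariates.

Let $\mathcal P$ be the class of laws satisfying (1), (2) and (C1)–(C4). Let $\mathcal P_M(s,L)$ be the subclass with $M$ subgroups that satisfies (C5).

**Example 1.** (Bounded perimeter) With $s=1$, (C5) is equivalent, up to constants, to a bound on the total perimeter. This is the natural class for fusion methods. It contains thresholds, change planes and intersecting curved boundaries. Values $s<1$ allow fractal boundaries.

**Example 2.** (Slab model) Let $U$ be uniform and independent of $X$, and put $\mathcal U_m=\{(m-1)/M\le u_1<m/M\}$. Take $\theta_m=m/B$, and set $\beta$ and the other coefficients to zero. Let $\epsilon$ be independent $N(0,\sigma^2)$, for any $\sigma>0$ with $E\epsilon^{4\ell}<B$. Call this law $\mathbb P_0$. Our lower bounds use small perturbations of such simple models.

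**Example 3.** (Linked partitions) To describe all coefficients jointly, let
$$\alpha(u)=a_{J(u)}(\vartheta),\qquad J(u)\in\{1,\dots,M\}. \tag{3}$$
Here $a_1,\dots,a_M$ are distinct known linear maps into $\mathbb R^p$ whose values jointly determine $\vartheta$. A partition shared by all coefficients corresponds to $\vartheta=(a_1,\dots,a_M)$. Nested and partly shared partitions correspond to equating some coordinates of the $a_m$.

## 3. Methodology

We split the sample into two halves of size $n$. For functions, $\|\cdot\|$ is the norm of $L^2[0,1]^r$. Put $\xi_n=1/\log n$.

### 3.1 *Latent group structure detection*

The variable $e_1^T\mathrm{cov}(Z)^{-1}(Z-EZ)Y$ has conditional mean $\tau(U)$. Using the first half, average it over the cubes of a grid of side $1/\lceil n^{1/(2r)}\rceil$, assigning zero to empty cubes. Truncate to $[-\log n,\log n]$ and call the result $\bar\tau$.

Let $\tilde\tau$ be a function with the fewest values among those satisfying $\|\tilde\tau-\bar\tau\|\le\xi_n$. It can be found by one-dimensional least-squares clustering. Denote its values by $\tilde\theta_1<\dots<\tilde\theta_{\tilde M}$ and its labels by $\tilde J(u)$. The rule $\tilde J$ predicts membership for new subjects.

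### 3.2 *Polynomial pseudo-outcomes and matched sets*

Let $\mathbb V_d$ be the polynomials on $\mathbb R^p$ of degree at most $d$. For $z\in\mathcal Z$, the Riesz representation gives $H_z\in\mathbb V_\ell$ with $E\{H_z(Z)P(Z)\}=P(z)$ for all $P\in\mathbb V_\ell$. Define
$$A_0=1,\qquad A_j(y)=y^j-\sum_{i=1}^j\binom ji\mu_iA_{j-i}(y).$$
By induction and (C3), $A_j(x+\epsilon)$ has conditional mean $x^j$ for $j\le\ell$. Hence
$$E\{H_z(Z)A_j(Y-X^T\beta)\mid U\}=\{z^T\alpha(U)\}^j.$$

The functions $a\mapsto(z^Ta)^j$, $z\in\mathcal Z$, span the homogeneous polynomials of degree $j\le\ell$. Otherwise a linear functional annihilating them would give a nonzero homogeneous polynomial in $z$ vanishing on $\mathcal Z$. Choosing a basis, we obtain for each subject a linear map $P\mapsto T_i(P)$ with $T_i(1)=1$ and
$$E\{T_i(P)\mid U_i\}=P\{\alpha(U_i)\},\qquad P\in\mathbb V_\ell. \tag{4}$$
We write $x$ for the first coordinate of $a$. In a two-arm trial, for example, $T(x^2)=Z\{(Y-X^T\beta)^2-\mu_2\}/\mathrm{pr}(Z=1)$.

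The pseudo-outcomes depend polynomially on $\eta=(\beta,\mu_2,\dots,\mu_\ell)$. From the first half, obtain $\hat\beta$ by regressing $H_0(Z)Y$ on $X$, and $\hat\mu_j$ by averaging $H_0(Z)(Y-X^T\hat\beta)^j$. These moment estimators satisfy $\hat\eta-\eta=O_p(n^{-1/2})$ uniformly. Statistics are computed at $\hat\eta$ unless stated otherwise, and their stated means refer to the true $\eta$.

Given an integer $k$, divide $[0,1]^r$ into cubes of side $h$. In each cube containing at least $k$ second-half subjects, the first $k$ form a matched set $b=(i_1,\dots,i_k)$. When $nh^r\le1$, the expected number of sets has order
$$\nu_h=n^kh^{r(k-1)}.$$
Factor each monomial $P\in\mathbb V_{k\ell}$, once and for all, into monomials $P_1\cdots P_k$ of degree at most $\ell$. Set $T_b(P)=\prod_lT_{i_l}(P_l)$ and extend linearly. If all members of $b$ have coefficient vector $a$, then $T_b(P)$ has conditional mean $P(a)$. Define
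$$\mathcal B_j=\{b:\tilde J(U_{i_1})=j\},\qquad S_j(P)=\nu_h^{-1}\sum_{b\in\mathcal B_j}T_b(P).$$

### 3.3 *Estimation of subgroup effects*

Take $k=\lceil\tilde M/\ell\rceil$. Find the monic polynomial $\hat F(x)$ of degree $\tilde M$ that solves the linear equations
$$S_j(\hat F)=0,\qquad j=1,\dots,\tilde M. \tag{5}$$
The estimator $\hat\theta$ is its vector of ordered roots. If the system is singular or some root is not real, set $\hat\theta=\tilde\theta$.

Let $h_0$ be the largest power of $1/2$ with $nh_0^r\le1$. Let $\mathcal H$ consist of $h_0$ and, when $k\ge2$, all smaller powers of $1/2$ with $\nu_h\ge\log n$. For known $s$, let $h_*$ be the largest $h\in\mathcal H$ with $h^s\le\nu_h^{-1/2}$, or $h_0$ if there is none.

For $\ell\ge2$, the quality of a match can itself be estimated. The statistic
$$D_b=\sum_{l=2}^k\{T_{i_1}(x^2)-2T_{i_1}(x)T_{i_l}(x)+T_{i_l}(x^2)\}$$
has conditional mean $\sum_l\{\tau(U_{i_l})-\tau(U_{i_1})\}^2$. Compute $\hat D_h=\nu_h^{-1}\sum_bD_b$ from matched sets formed in the *first* half. Let $\hat h$ minimize $|\hat D_h|+\nu_h^{-1/2}$ over $\mathcal H$.

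### 3.4 *Confidence sets*

Let $\ell\ge2$ and $h=\hat h$, and fix a level $1-\gamma$. For a candidate $t=(t_1<\dots<t_{\tilde M})$, put $F_t(x)=\prod_m(x-t_m)$. Let $\bar F_t(x_1,\dots,x_k)$ be the conditional mean of $T_b(F_t)$ when the members of $b$ have effects $x_1,\dots,x_k$. This is a known polynomial with $\bar F_t(x,\dots,x)=F_t(x)$.

Let $K(t)$ be the maximum of $|\bar F_t(x_1,\dots,x_k)|/\sum_l(x_l-x_1)^2$ over nonconstant vectors in $\{t_1,\dots,t_{\tilde M}\}^k$, with $K(t)=0$ if $k=1$. At the true parameters, both variables
$$R_b^\pm=\pm T_b(F_t)-K(t)D_b$$
have nonpositive conditional mean, whatever the partition.

Let $\mathcal E$ be a confidence set for $\eta$ with uniform asymptotic level $1-\gamma/2$, all of whose points are within $O_p(n^{-1/2})$ of $\eta$. By Markov's inequality, one choice is the ball about $\hat\eta$ of squared radius $2(1+\mathrm{tr}\,\hat\Sigma)/(n\gamma)$. Here $\hat\Sigma$ is the sandwich estimate of the asymptotic covariance of $n^{1/2}\hat\eta$.

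We first check the preliminary fit on the second half:
$$n^{-1}\sum_i\{T_i(x^2)-2\bar\tau(U_i)T_i(x)+\bar\tau(U_i)^2\}\le\xi_n^3. \tag{6}$$
If (6) fails, let $\mathcal C$ contain all finite increasing sequences. Otherwise, let $\mathcal C$ contain each candidate $t$ with $\|t-\tilde\theta\|_\infty\le\xi_n^{1/2}$ for which some nuisance value in $\mathcal E$ gives
$$\sum_{b\in\mathcal B_j}R_b^\pm\le z_*\Big\{\sum_{b\in\mathcal B_j}(R_b^\pm)^2+\nu_h^{3/4}\Big\}^{1/2}\quad\text{for all }j\text{ and both signs.} \tag{7}$$
Here $z_*$ is the upper $\gamma/(4\tilde M)$ standard normal quantile. The construction does not use $M$, $s$, $L$ or $B$.

## 4. Theoretical properties

We call $\psi_n$ the *minimax rate* over a class if two statements hold. Some estimator has error $O_p(\psi_n)$ uniformly over the class. For some $c>0$ and all large $n$, every estimator has error at least $c\psi_n$ with probability at least $1/4$ under some law in the class. Define
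$$\psi_n(k,s)=\max\big\{n^{-1/2},\ n^{-ks/\{2s+(k-1)r\}}\big\}.$$
Whenever $M$ is fixed below, we assume $B>M$ and $L\ge M$, so that the class contains perturbations of the slab partition.

**THEOREM 1:** *For every $m$, the minimax rate for $\theta_m$ over $\mathcal P_M(s,L)$ is $\psi_n(\lceil M/\ell\rceil,s)$. It is attained by (5) with $h=h_*$, and $\mathrm{pr}(\tilde M=M)\to1$ uniformly. The lower bound holds even if $\eta$, the covariate law and the other coefficients are known.*

**PROPOSITION 1:** *Let $M\ge2$ and $r\ge2$. Let $\hat{\mathcal U}$ be any data-dependent set of volume at least $1/(2B)$. For some $c>0$ and all large $n$, there is a law in $\mathcal P_M(s,L)$, with uniform $U$ and independent Gaussian errors, under which $E\,\mathrm{vol}(\hat{\mathcal U}\setminus\mathcal U_1)\ge cn^{-s/r}$.*

**REMARK 1:** Refitting on held-out data estimates the average effect over $\hat{\mathcal U}$. By Proposition 1, its worst-case bias for $\theta_1$ is at least of order $n^{-s/r}$. When $r>2s$, this is polynomially larger than the minimax rate. For three subgroups of bounded perimeter in five dimensions, the bias is at least of order $n^{-1/5}$. The minimax rates for $\ell=1,2,3$ are $n^{-1/4}$, $n^{-2/7}$ and $n^{-1/2}$.

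**REMARK 2:** If $r>2s$ and $M>\ell$, no estimator is uniformly root-$n$ consistent. This does not contradict theorems asserting that an oracle local minimizer exists. It shows that no data-based rule can select such a minimizer uniformly over this class.

We next consider model (3) and a target $c^T\vartheta$ with $c\ne0$. Let $\Phi_d(a)$ be the vector of monomials of degree at most $d$. Let $\Pi_d(\vartheta)$ be the orthogonal projector onto the span of $\Phi_d\{a_m(\vartheta)\}$, $m\le M$. Its kernel represents the space $\mathcal I_d(\vartheta)$ of polynomials in $\mathbb V_d$ that vanish at every $a_m(\vartheta)$.

Call $\vartheta^0$ *regular* if the $a_m(\vartheta^0)$ are distinct and, for each $d\le M$, three ranks are constant near $\vartheta^0$: those of $\Pi_d$, of its derivative $\partial\Pi_d$, and of the derivative of $(\Pi_d,c^T\vartheta)$. These maps are rational off the zero set of a nonzero polynomial, so almost every point is regular. The *identifying degree* is
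$$d(c)=\min\{d:\ \partial\Pi_d(\vartheta^0)v=0\text{ implies }c^Tv=0\}.$$
It is the least degree at which the equations satisfied by the coefficient vectors determine the target locally.

**THEOREM 2:** *Let $\vartheta^0$ be regular and let $\mathcal N$ be a sufficiently small closed ball about it. Consider all laws satisfying (1), (3), (C1)–(C3) and (C5), with $\vartheta\in\mathcal N$ and all $M$ blocks of volume at least $1/B$. Then $1\le d(c)\le M$, and the minimax rate for $c^T\vartheta$ is $\psi_n(\lceil d(c)/\ell\rceil,s)$.*

**COROLLARY 1:** *Suppose that all $p$ coefficients share one partition, with unrestricted $\vartheta=(a_1,\dots,a_M)$. For every $c\ne0$ and almost every $\vartheta^0$,*
$$d(c)=\min\Big\{d:\binom{d+p}{p}\ge M+p\Big\}.$$

**REMARK 3:** Sharing a partition reduces the degree from $M$ to order $M^{1/p}$. Consider two treatments, three or four subgroups, constant error variance and bounded perimeter. A shared partition generically permits root-$n$ estimation in every dimension. Covariate-specific partitions give the rate $n^{-2/(r+2)}$ for $r\ge2$.

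The last theorem accounts for subgroup detection in inference.

**THEOREM 3:** *(1) If $\ell\ge2$, then*
$$\liminf_{n\to\infty}\ \inf_{\mathbb P\in\mathcal P}\mathbb P(\theta\in\mathcal C)\ge1-\gamma.$$

*(2) If $\ell\ge2$ and $h=\hat h$, then for every $(M,s,L)$, uniformly over $\mathcal P_M(s,L)$,*
$$\|\hat\theta-\theta\|+\sup_{t\in\mathcal C}\|t-\theta\|=O_p\{\psi_n(\lceil M/\ell\rceil,s)\}.$$

*(3) If $\ell=1$ and $M\ge2$, there is $\delta>0$ with the following property. Every confidence set for $\theta_1$ with uniform asymptotic coverage $1-\gamma$ over $\mathcal P$ has diameter at least $\delta$ with probability at least $1-2\gamma-o(1)$ under $\mathbb P_0$.*

**REMARK 4:** Part (1) covers the number of subgroups and all their effects simultaneously, with no condition on the boundaries. Honest nonparametric intervals usually cannot adapt (Low, 1997). They can here because a constant variance makes an upper bound on the matching bias estimable.

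## 5. Discussion

Subgroup effects can be learned faster than the subgroups themselves. The rate is governed by the number $k$ of neighbours needed to estimate an identifying polynomial. Additional constant error moments reduce this number, as can known links between partitions.

The lower bounds use partitions with many very small islands, which a perimeter bound permits. Assumptions that exclude such islands can restore root-$n$ estimation, as in Lee and Wang (2021). Our upper bounds require exactly piecewise constant effects, with subgroup sizes and gaps bounded below. The results are asymptotic, and we have not studied finite-sample performance. Optimal constants, censored outcomes and unknown treatment assignment remain to be treated.

## Supplementary Materials

Constants $c,C>0$ may change between occurrences and do not depend on $n$, $h$ or the law. Stochastic orders are uniform over the class under discussion. Since (C4) gives $M\le B$, the correct value of $k$ is bounded. The pseudo-outcomes have bounded conditional fourth moments by (C3), and so do their products over distinct subjects.

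### A1. Preliminary lemmas

For a grid of cubes $Q$ of side $h$, (C5) gives
$$h^{-r}\sum_Q\mathrm{vol}\{(u,u')\in Q^2:J(u)\ne J(u')\}\le h^{-r}\int_{[-h,h]^r}L\|v\|^s\,dv\le Ch^s. \tag{A.1}$$

**LEMMA 1:** *Let $\mathcal G=\{\|\bar\tau-\tau\|\le\xi_n\}$. For large $n$ and every law in $\mathcal P$, on $\mathcal G$ we have*
$$\tilde M=M,\qquad\|\tilde\theta-\theta\|_\infty\le2B^{1/2}\xi_n,\qquad\mathrm{vol}(\tilde J\ne J)\le16B^2\xi_n^2.$$
*Under (C5), $E\|\bar\tau-\tau\|^2\le Cn^{-s/(2r)}$, so $\mathrm{pr}(\mathcal G)\to1$.*

*Proof.* On $\mathcal G$, the function $\tau$ is a candidate for $\tilde\tau$. Thus $\tilde M\le M$ and $\|\tilde\tau-\tau\|\le2\xi_n$. Each block has volume at least $1/B$, so each $\theta_m$ is within $2B^{1/2}\xi_n$ of a value of $\tilde\tau$. For large $n$ these values are distinct, which gives $\tilde M=M$. On $\{\tilde J\ne J\}$ we then have $|\tilde\tau-\tau|\ge1/(2B)$, which gives the volume bound.

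A histogram of side $h$ has integrated estimation error at most $C/(nh^r)$, including the contribution of empty cubes. Its squared approximation error is at most $Ch^s$ by (A.1). Take $h\asymp n^{-1/(2r)}$, and note that truncation cannot increase the error once $\log n\ge B$. ∎

**LEMMA 2:** *Let $nh^r\le1$. Let $\phi$ be a function of $k$ observations with $E(\phi^2\mid U_1,\dots,U_k)\le C$, and let $\bar\phi$ be its conditional mean. Let $\mathbb P_Q$ be the law of $U$ given $U\in Q$. There are weights $\omega_Q\asymp h^r$, not depending on $\phi$, such that*
$$E\Big(\nu_h^{-1}\sum_b\phi_b\Big)=\sum_Q\omega_Q\int\bar\phi\,d\mathbb P_Q^{\otimes k},\qquad\mathrm{var}\Big(\nu_h^{-1}\sum_b\phi_b\Big)\le C/\nu_h.$$

*Proof.* The count $N_Q$ is binomial with mean of order $nh^r\le1$, so $\mathrm{pr}(N_Q\ge k)\asymp(nh^r)^k=\nu_hh^r$. Put $\omega_Q=\mathrm{pr}(N_Q\ge k)/\nu_h$. Given the cube memberships, the matched sets are independent, and the covariates in the set from $Q$ have law $\mathbb P_Q^{\otimes k}$. This gives the mean formula and bounds the expected conditional variance of $\sum_b\phi_b$ by $C\nu_h$.

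The conditional mean is $\sum_Qc_QI(N_Q\ge k)$ with bounded $c_Q$. These indicators are negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Treating positive and negative $c_Q$ separately bounds the variance of the conditional mean by $C\nu_h$. ∎

Condition on the first half and define
$$\Gamma_{jm}=\sum_Q\omega_Q\mathbb P_Q(\tilde J=j,J=m),\qquad\Delta_h=(k-1)\sum_Q\omega_Q\mathbb P_Q^{\otimes2}\{J(u)\ne J(u')\}.$$
Since $\Gamma_{jm}\asymp\mathrm{vol}(\tilde J=j,J=m)$, the matrix $\Gamma$ is diagonally dominant with bounded inverse when $\tilde M=M$ and $\mathrm{vol}(\tilde J\ne J)$ is small. Under (C5), (A.1) gives $\Delta_h\le C(k-1)h^s$.

If $k\ge2$ and $r\ge2s$, then $h_*\asymp n^{-k/\{2s+(k-1)r\}}$ and $\nu_{h_*}\asymp h_*^{-2s}$. Otherwise $h_*=h_0$ and $\nu_{h_*}\asymp n$. In both cases,
$$\Delta_{h_*}+\nu_{h_*}^{-1/2}\le C\psi_n(k,s). \tag{A.2}$$

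In the mean formula of Lemma 2, sets with unequal labels have total weight at most $\Delta_h$. Therefore, for $h\in\mathcal H$ and uniformly over $P\in\mathbb V_{k\ell}$ with bounded coefficients,
$$S_j(P)=\sum_m\Gamma_{jm}P(a_m)+O_p(\Delta_h+\nu_h^{-1/2}). \tag{A.3}$$
This holds under (3). Under (2) it holds for polynomials in $x$, with $\theta_m$ in place of $a_m$.

Equation (A.3) also holds uniformly over nuisance values $\eta'$ within $O_p(n^{-1/2})$ of $\eta$. Indeed, each summand is a polynomial in $\eta'-\eta$ whose coefficients satisfy Lemma 2. The normalized sum thus changes by $O_p(n^{-1/2})$, and $\nu_h\le n$. The same argument applies to sums of $D_b$.

### A2. The least favourable mixtures

**LEMMA 3:** *Fix distinct $a_1^0,\dots,a_M^0\in\mathbb R^p$ and $k\ge2$. There are $C,\delta_0>0$ with the following property. Suppose that $\|a_m^1-a_m^0\|\le\delta\le\delta_0$ for all $m$, and that*
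$$\text{every }P\in\mathbb V_{(k-1)\ell}\text{ vanishing at all }a_m^0\text{ vanishes at all }a_m^1. \tag{A.4}$$
*Let $1/\rho$ be a multiple of $M$ with $n\rho^r\le1$. Then there are priors, indexed by $t=0,1$, on laws satisfying (C1)–(C3) with a common $\eta$ and covariate law, such that:*

*(i) under prior $t$, $\alpha(u)=a^t_{J(u)}$, where $J$ is obtained from the slab partition by relabelling grid cubes of side $\rho$ with expected total volume at most $C\delta$;*

*(ii) the Kullback–Leibler divergence between the two mixture laws of the sample is at most $C\delta^2n^k\rho^{r(k-1)}$.*

*Proof.* Use the covariate law and the value $\beta=0$ of Example 2. Let $\varphi$ be its Gaussian error density.

*Step 1: outcome densities.* Choose bounded functions $\zeta_1,\dots,\zeta_\ell$ supported in $[-1,1]$ with $\int y^j\zeta_i(y)\,dy=I(i=j)$ for $0\le j\le\ell$. Put
$$G(x,y)=\sum_{i=1}^\ell\zeta_i(y)\int(x+e)^i\varphi(e)\,de.$$
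For $w$ in the probability simplex $\mathcal W\subset\mathbb R^M$, define
$$q(y\mid z;a,w)=G(z^Ta,y)+\sum_mw_m\{\varphi(y-z^Ta_m^0)-G(z^Ta_m^0,y)\}.$$
This function integrates to one and has the same first $\ell$ moments as $N(z^Ta,\sigma^2)$. It is a polynomial of degree at most $\ell$ in $a$ and is affine in $w$. At $(a_m^0,e_m)$ it equals $\varphi(y-z^Ta_m^0)$.

Near $(a_m^0,e_m)$, the terms involving $G$ have a uniformly small sum supported in $[-1,1]$. On a fixed neighbourhood of each such point, $q$ is therefore a density satisfying (C3). Writing $\bar\varphi=\sum_m\varphi(y-z^Ta_m^0)$, we also have $q\le2\bar\varphi$ and $\|\partial q/\partial a\|\le C\bar\varphi$ there.

*Step 2: types.* Choose a finite set $\mathcal W_m\subset\mathcal W$ containing $e_m$, close enough to $e_m$ for Step 1 to apply, such that a polynomial of degree at most $k-1$ vanishing on $\mathcal W_m$ vanishes on $\mathcal W$. This is possible because these polynomials form a finite-dimensional space and are determined on $\mathcal W$ by any relatively open subset. A *type* is a pair $\iota=(m,w)$ with $w\in\mathcal W_m$. Let $N_0$ be the number of types.

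Let $\mathcal F$ be the span of the products $P(a)R(w)$ with $\deg P\le(k-1)\ell$ and $\deg R\le k-1$. For $F\in\mathcal F$, write $F^t_\iota=F(a_m^t,w)$. If $F^0_\iota=0$ for all types, then $F(a_m^0,w)=0$ for every $m$ and every $w\in\mathcal W$. By (A.4), $F^1_\iota=0$ for all types.

The functional $F\mapsto F^1_\iota-F^0_\iota$ thus lies in the fixed span of the functionals $F\mapsto F^0_{\iota'}$, and its norm is $O(\delta)$. Consequently there is a matrix $W$ with
$$F^1=(I+W)F^0\quad\text{for all }F\in\mathcal F,\qquad\max|W_{\iota\iota'}|\le\kappa:=C\delta.$$
Taking $F=1$ shows that the rows of $W$ sum to zero. Define
$$\Lambda^1=(1-N_0\kappa)I+\kappa\mathbf 1\mathbf 1^T,\qquad\Lambda^0=\Lambda^1(I+W).$$
For small $\delta_0$, $\Lambda^1$ is stochastic with entries at least $\kappa$, and the entries of $\Lambda^1W$ lie in $[-\kappa,\kappa]$. Both matrices are therefore stochastic, with off-diagonal entries at most $2\kappa$, and
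$$\Lambda^1F^1=\Lambda^0F^0\quad\text{for all }F\in\mathcal F. \tag{A.5}$$

*Step 3: priors.* Under prior $t$, each cube in slab $m$ independently draws a type $(m',w)$ from row $(m,e_m)$ of $\Lambda^t$. It receives label $m'$ and outcome density $q(\cdot\mid z;a^t_{m'},w)$. This proves (i).

*Step 4: divergence.* Condition on all covariates. Under both mixtures, outcomes in different cubes are independent. Let $q_t$ be their joint density in a cube of slab $m$ containing $N$ subjects. If $N<k$, then $\prod_{i\le N}q(y_i\mid z_i;\cdot,\cdot)\in\mathcal F$, so $q_1=q_0$ by (A.5). If $N\ge k$, Steps 1 and 2 give
$$|q_1-q_0|\le\delta C^N\prod_i\bar\varphi(y_i\mid z_i),\qquad q_0\ge\tfrac12\prod_i\varphi(y_i-z_i^Ta_m^0).$$
The integral of $\bar\varphi^2/\varphi(\cdot-z^Ta_m^0)$ is bounded uniformly on $\mathcal Z$. Hence the chi-squared divergence, and so the Kullback–Leibler divergence, is at most $\delta^2C^N$. Summing over cubes and averaging over the covariates gives the bound
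$$\rho^{-r}\delta^2\sum_{N\ge k}(2Cn\rho^r)^N/N!\le C\delta^2n^k\rho^{r(k-1)}.\qquad∎$$

We also need to know when the relabelled partition is admissible. The slabs satisfy (C5) with constant $M-1$. For a cube $Q$ of side $\rho$,
$$\mathrm{vol}\{Q\triangle(Q-v)\}\le2\rho^r\min(1,r^{1/2}\|v\|/\rho)\le2r^{1/2}\rho^{r-s}\|v\|^s.$$
It follows that, if the relabelled volume is $V$,
$$\text{(C5) holds with constant }M-1+2r^{1/2}V\rho^{-s},\qquad\mathrm{vol}(\mathcal U_m)\ge1/M-V. \tag{A.6}$$

### A3. Proofs of Theorem 1 and Proposition 1

*Upper bound.* Work on $\mathcal G$ and write $\psi_n=\psi_n(k,s)$. By (A.2) and (A.3), the matrix $\{S_j(x^i)\}_{j\le M,\,0\le i<M}$ equals $\Gamma$ times the Vandermonde matrix of $\theta$, plus $o_p(1)$. Its inverse is $O_p(1)$ by (C4).

Since $F_\theta(\theta_m)=0$ for every $m$, we have $S_j(F_\theta)=O_p(\psi_n)$. The polynomial $\hat F-F_\theta$ has degree less than $M$, so (5) shows that its coefficients are $O_p(\psi_n)$. The roots of $F_\theta$ are bounded and uniformly separated. Thus $\hat F$ has $M$ real roots with probability tending to one, and $\hat\theta-\theta=O_p(\psi_n)$.

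*Lower bound.* Shifting all effects in $\mathbb P_0$ by a small multiple of $n^{-1/2}$ gives the usual Gaussian two-point bound of that order. It remains to treat $k\ge2$ and $r\ge2s$.

Take $a_m^0=(m/B)e_1$ and $a_m^1=a_m^0+\delta e_1$. Because $(k-1)\ell<M$, a polynomial of degree at most $(k-1)\ell$ vanishing at all $a_m^0$ vanishes on the first coordinate axis. Thus (A.4) holds. Let $1/\rho$ be the smallest multiple of $M$ that is at least $n^{k/\{2s+(k-1)r\}}$. Then $n\rho^r\le1$. Put $\delta=c_0\rho^s$, which has order $\psi_n$.

By Lemma 3, the divergence is at most $Cc_0^2$. By (A.6) and Markov's inequality, each prior gives mass at most $Cc_0$ to laws outside $\mathcal P_M(s,L)$. Any estimator of $\theta_m$ defines a test between the mixtures, by choosing the nearer of the two values. Pinsker's inequality therefore yields
$$\sup_{\mathbb P\in\mathcal P_M(s,L)}\mathbb P(|\hat\theta_m-\theta_m|\ge\delta/2)\ge1/2-Cc_0.$$
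This exceeds $1/4$ for small $c_0$. Adding any known $\sum_{g\ge2}Z_g\alpha_g(U)$ to $Y$ gives an equivalent experiment. ∎

*Proof of Proposition 1.* Choose $\rho\asymp n^{-1/r}$ with $1/\rho$ a multiple of $M$ and $2n\rho^r\le1/(4B)$. In $\mathbb P_0$, independently relabel each cube of the first slab as 2 with probability $c_0\rho^s$, keeping the Gaussian errors.

At least volume $1/(4B)$ of $\hat{\mathcal U}$ lies in cubes containing no observation. Given the data, the labels of those cubes retain their prior law. The prior mean of $E\,\mathrm{vol}(\hat{\mathcal U}\setminus\mathcal U_1)$ is therefore at least $c_0\rho^s/(4B)$.

By Chernoff's bound, the relabelled volume exceeds $2c_0\rho^s$ with probability at most $\exp(-c\rho^{s-r})=o(\rho^s)$. Otherwise the law belongs to $\mathcal P_M(s,L)$ for small $c_0$, by (A.6). ∎

### A4. Proofs of Theorem 2 and Corollary 1

Let a dot denote differentiation in direction $v$ at a regular point. Differentiating $(I-\Pi_d)\Phi_d(a_m)=0$ gives $\dot\Pi_d\Phi_d(a_m)=(I-\Pi_d)\dot\Phi_d(a_m)$. Also $\dot\Pi_d=\dot\Pi_d\Pi_d+(\dot\Pi_d\Pi_d)^T$. Together these show that
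$$\partial\Pi_d(\vartheta)v=0\iff\nabla P\{a_m(\vartheta)\}^Ta_m(v)=0\ \text{ for all }m\text{ and all }P\in\mathcal I_d(\vartheta). \tag{A.7}$$
For any $w\in\mathbb R^p$, the polynomial
$$w^T(a-a_m)\prod_{m'\ne m}(a_m-a_{m'})^T(a-a_{m'})$$
belongs to $\mathcal I_M$, and its gradient at $a_m$ is a positive multiple of $w$. Thus $\partial\Pi_M$ is injective and $d(c)\le M$. Since $\Pi_0$ is constant, $d(c)\ge1$.

*Upper bound.* Put $d=d(c)$ and $k=\lceil d/\ell\rceil$. By the constant rank theorem, there are local coordinates $(y_1,y_2)$ near $\vartheta^0$ in which $\Pi_d$ is an embedding of $y_1$ alone. By regularity, $c$ annihilates the kernel of $\partial\Pi_d$ throughout a neighbourhood. Hence $c^T\vartheta$ also depends only on $y_1$. On a small ball $\mathcal N$, therefore,
$$|c^T(\vartheta'-\vartheta)|\le C\|\Pi_d(\vartheta')-\Pi_d(\vartheta)\|. \tag{A.8}$$

Estimate each coordinate of $\alpha$ by a histogram as in Section 3.1, and let $\tilde J(u)$ index the nearest $a_m(\vartheta^0)$. For small $\mathcal N$, the histogram bound of Lemma 1 gives $\mathrm{vol}(\tilde J\ne J)=o_p(1)$. Take $h=h_*$ and define
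$$\hat\vartheta\in\arg\min_{\vartheta'\in\mathcal N}\sum_j\|\{I-\Pi_d(\vartheta')\}S_j(\Phi_d)\|.$$
By (A.2) and (A.3), the criterion is $O_p(\psi_n)$ at the true $\vartheta$, and hence at $\hat\vartheta$. Using (A.3) again and inverting $\Gamma$ gives
$$\{I-\Pi_d(\hat\vartheta)\}\Phi_d\{a_m(\vartheta)\}=O_p(\psi_n)\quad\text{for every }m.$$

The matrix with columns $\Phi_d\{a_m(\vartheta)\}$ has constant rank on the compact set $\mathcal N$, so its nonzero singular values are bounded below. Hence $\{I-\Pi_d(\hat\vartheta)\}\Pi_d(\vartheta)=O_p(\psi_n)$. Orthogonal projectors of equal rank satisfy $\|(I-\Pi')\Pi\|=\|\Pi'-\Pi\|$ in operator norm. Now (A.8) gives the upper bound.

*Lower bound.* The bound $n^{-1/2}$ again follows from the Gaussian model with known slabs. Suppose that $k\ge2$ and $r\ge2s$, and put $d'=(k-1)\ell<d(c)$. There is $v$ with $\partial\Pi_{d'}(\vartheta^0)v=0$ and $c^Tv=1$.

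By the constant rank theorem, the level set of $\Pi_{d'}$ contains a smooth curve through $\vartheta^0$ with tangent $v$. Along this curve $\mathcal I_{d'}$ is constant, so (A.4) holds. Moving a distance of order $\delta$ changes the coefficient vectors by $O(\delta)$ and the target by order $\delta$. Apply Lemma 3 and (A.6) with the choices of $\rho$ and $\delta$ in A3. ∎

*Proof of Corollary 1.* Write $c=(c_1,\dots,c_M)$ and $G_m=\{\nabla P(a_m):P\in\mathcal I_d\}$. By (A.7), $c$ annihilates the kernel of $\partial\Pi_d$ if and only if $c_m\in G_m$ for every $m$. We use the fact that vanishing at a generic new point reduces the dimension of any nonzero space of polynomials by one.

Suppose that $\binom{d+p}p\ge M+p$. Then $d\ge1$, so the value and gradient at $a_m$ are $p+1$ independent functionals on $\mathbb V_d$. Adding evaluation at the other $M-1$ points generically preserves independence. Thus $G_m=\mathbb R^p$ for every $m$.

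Otherwise, generically $\dim\mathcal I_d=\{\binom{d+p}p-M\}_+<p$, so each $G_m$ is a proper subspace. Suppose that $c$ annihilated the kernel at a regular point of this kind. It would then do so nearby. Applying an invertible matrix $A$ to all the points changes $G_m$ to $A^{-T}G_m$. Hence $A^Tc_m\in G_m$ for all $A$ near the identity. For $c_m\ne0$ this forces $G_m=\mathbb R^p$, a contradiction. ∎

### A5. Proof of Theorem 3

*Part (1).* Given the first half, the left side of (6) equals
$$\int(\tau-\bar\tau)^2\,d\mathbb P_U+O_p(n^{-1/2}\log^2n). \tag{A.9}$$
Outside $\mathcal G$, the integral is at least $\xi_n^2/B$. Thus the probability that $\mathcal G$ fails and (6) holds tends to zero. When (6) fails, $\mathcal C$ covers $\theta$.

On $\mathcal G$, Lemma 1 gives $\tilde M=M$ and $\|\theta-\tilde\theta\|_\infty\le\xi_n^{1/2}$ for large $n$. The set $\mathcal E$ misses $\eta$ with probability at most $\gamma/2+o(1)$. It therefore suffices to show that each of the $2M$ inequalities (7), at the true $(\theta,\eta)$, fails with probability at most $\gamma/(4M)+o(1)$.

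Write $\nu=\nu_{\hat h}\ge\log n$. By Lemma 2, there are at most $C\nu$ matched sets with probability tending to one. Condition on the first half and on the second-half values of $U$. For fixed $j$ and sign, the $R_b$ are independent, with nonpositive means and bounded fourth moments. Let $V$ be the sum of their variances.

If $V\le\nu^{2/3}$, failure requires the centred sum to exceed $z_*\nu^{3/8}$. By Chebyshev's inequality this has probability $O(\nu^{-1/12})$.

If $V>\nu^{2/3}$, then $\sum_bR_b^2\ge V-O_p(\nu^{1/2})=V\{1-o_p(1)\}$. The fourth-moment Lyapunov ratio is at most $C\nu/V^2\to0$. The central limit theorem gives the required bound, uniformly.

*Part (2).* Work on $\mathcal G$, where $k=\lceil M/\ell\rceil$. We first show that
$$\Delta_{\hat h}+\nu_{\hat h}^{-1/2}=O_p(\psi_n). \tag{A.10}$$
This is immediate if $k=1$, so let $k\ge2$. Let $\bar D_h$ be the mean of $\hat D_h$ at the true $\eta$. By (C4), $\bar D_h\asymp\Delta_h$. Comparison with $h_*$, Lemma 2 and (A.2) give
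$$|\hat D_{\hat h}|+\nu_{\hat h}^{-1/2}=O_p(\psi_n).$$

For large fixed $A$, therefore, $\hat h$ lies in $\mathcal H_A=\{h\in\mathcal H:\nu_h^{-1/2}\le A\psi_n\}$ with arbitrarily high probability. The numbers $\nu_h$ form a geometric sequence with ratio at least two, so $\sum_{h\in\mathcal H_A}\nu_h^{-1}\le2A^2\psi_n^2$. Sum the variance bounds of Lemma 2 over $\mathcal H_A$, for each coefficient of $\hat D_h$ as a polynomial in $\hat\eta-\eta$. This gives
$$\max_{h\in\mathcal H_A}|\hat D_h-\bar D_h|=O_p(\psi_n),$$
and (A.10) follows.

Since $\hat h$ depends only on the first half, (A.3) applies at $\hat h$. The argument of A3 then gives $\hat\theta-\theta=O_p(\psi_n)$.

By Lemma 1 and (A.9), (6) holds with probability tending to one. Uniformly over $\|t-\tilde\theta\|_\infty\le\xi_n^{1/2}$ and nuisance values in $\mathcal E$, we have
$$K(t)\le C,\qquad\sum_b(R_b^\pm)^2=O_p(\nu),\qquad\nu^{-1}\sum_{b\in\mathcal B_j}D_b=O_p(\psi_n).$$
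For $t\in\mathcal C$, the two signs in (7) thus imply $S_j(F_t)=O_p(\psi_n)$ at the accepted nuisance value. By (A.3) and the bounded inverse of $\Gamma$, $F_t(\theta_m)=O_p(\psi_n)$ for every $m$. Finally, $|\theta_m-t_{m'}|\ge1/(2B)$ for $m'\ne m$. Hence $|t_m-\theta_m|=O_p(\psi_n)$, uniformly over $\mathcal C$.

*Part (3).* Start from $\mathbb P_0$. Let $q''(\cdot\mid z)$ be the uniform density on $[z_1\theta_2-\sigma,z_1\theta_2+\sigma]$. For a small fixed $\kappa>0$, put
$$q'(y\mid z)=\frac{\varphi(y-z_1\theta_1)-\kappa q''(y\mid z)}{1-\kappa},\qquad\delta=\frac{\kappa(\theta_2-\theta_1)}{1-\kappa}.$$
Then $q'$ is a density with mean $z_1(\theta_1-\delta)$, and both densities satisfy (C3) with $\ell=1$.

Divide the first slab into cubes of side $\rho$, with $n^2\rho^r\to0$. Independently, give each cube effect $\theta_2$ and density $q''$ with probability $\kappa$. Otherwise give it effect $\theta_1-\delta$ and density $q'$. For small $\kappa$, with prior probability tending to one, the resulting law lies in $\mathcal P$ and has smallest effect $\theta_1-\delta$.

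With probability tending to one, no cube contains two subjects. On that event the mixture law of the sample coincides with its law under $\mathbb P_0$. Under $\mathbb P_0$, a uniformly valid set must therefore contain each of $\theta_1$ and $\theta_1-\delta$ with probability at least $1-\gamma-o(1)$. It contains both with probability at least $1-2\gamma-o(1)$. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* **20**, 46–63.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* **89**, 1012–1016.

Chen, L., Chen, X., Guo, X., and Li, Y. (manuscript). Subgroup identification and membership prediction. Submitted to *Biometrics*.

Guo, X. and He, X. (2021). Inference on selected subgroups in clinical trials. *Journal of the American Statistical Association* **116**, 1498–1506.

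Hu, A. J., Green, A., and Tibshirani, R. J. (2022). The Voronoigram: Minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* **11**, 286–295.

Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B., and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

Lee, Y. and Wang, Y. (2021). Threshold regression with nonparametric sample splitting. arXiv:1905.13140.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: Estimation theory and applications in subgroup identification. *Statistics in Medicine* **40**, 3440–3459.

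Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics* **17**, 722–740.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* **25**, 2547–2554.

Luo, Y., Guo, X., and Gu, Y. (2025). Valid and efficient two-stage latent subgroup analysis with observational data. arXiv:2512.24223.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* **112**, 410–423.

Madrid Padilla, O. H., Sharpnack, J., Chen, Y., and Witten, D. M. (2020). Adaptive nonparametric regression with the K-nearest neighbour fused lasso. *Biometrika* **107**, 293–310.

Ohnishi, Y. and Li, F. (2026). The resolution of causal heterogeneity. arXiv:2607.17280.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

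Shen, J. and He, X. (2015). Inference for subgroup analysis with a structured logistic-normal mixture model. *Journal of the American Statistical Association* **110**, 303–312.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* **48**, 3589–3618.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* **47**, 2704–2733.

Vidal, R., Ma, Y., and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence* **27**, 1945–1959.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* **48**, 1981–2007.

Zhu, Z., Song, Y., and Liu, Y. (2021). Clusterability as an alternative to anchor points when learning with noisy labels. *International Conference on Machine Learning*. arXiv:2102.05291.
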